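\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Optimal stabilization of a bilinear Fokker-Planck equation: sharp decay uniformly in the initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the quadratic optimal control of a non-homogeneous Fokker-Planck equation on a bounded domain with Dirichlet conditions, the control being a spatially constant drift. Ammari, Ouzahra and Yahyaoui obtained an infinite-horizon optimal control whose state tends to zero. We prove that the largest norm at time $t$ of an optimal state starting in the ball of radius $R$ is comparable to $\min\{R,1+1/t\}e^{-\omega t}$, for all $R,t>0$, with an explicit exponent $\omega$. Optimal states therefore obey a bound that does not depend on the initial state. The finite-horizon value functions converge uniformly on the whole state space, and we find the exact order of convergence. On Lipschitz domains we also identify the limit of the problem for large initial states, and we show that every large sphere contains an initial state with several optimal controls.
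\end{abstract}

\section{Introduction}
We are concerned with the bilinear system
\begin{equation}\label{sys}
\begin{cases}
\dot y=\Delta y+\sum_{i=1}^N u_i(t)\left(\dfrac{\partial y}{\partial x_i}+b_i\right) & \text{in }(0,T)\times\Omega,\\
y=0 & \text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Here $0<T\le\infty$, $\Omega\subset\R^N$ is bounded, open and connected, $N\ge1$, and $b_i\in L^2(\Omega)$. The control $u=(u_i)$ is unconstrained and is chosen to minimize $\int_0^T(\|y\|_{L^2(\Omega)}^2+\frac r2|u|^2)\,dt$, where $r>0$.

\medskip
One may think of $y$ as the density of particles that diffuse, are carried at the velocity $-u(t)$, and are absorbed at the wall. The terms $u_ib_i$ are sources driven by the same actuators.

\medskip
Our aim is to determine how fast optimal controls stabilize \eqref{sys}, for initial states of every size. Finite-horizon problems of this type were studied in \cite{AB,FG}. Ammari, Ouzahra and Yahyaoui \cite[Theorem 4]{AOY} treated $T=\infty$, for $N\le3$ and $b_i\in H^2\cap H_0^1$. They obtained an optimal control as a weak limit of finite-horizon ones, expressed it through a weak limit of adjoint states, and showed that its state tends to zero. They gave no rate. For more general bilinear systems, possibly unstable, Breiten, Kunisch and Pfeiffer \cite{BKP} proved uniqueness of the optimal control and smoothness of the value function near the origin. Kunisch and Pfeiffer \cite{KP} obtained exponential error bounds for receding horizon approximations, governed by the closed-loop rate of the linearized problem. These results require small initial states, as does the recent Riccati-based stabilization result of \cite{KMP}.

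\medskip
Our main result, Theorem \ref{main}, is global and two-sided. For $T=\infty$ and all $R,t>0$, it gives
\begin{equation}\label{intro}
c\min\Big\{R,1+\frac1t\Big\}e^{-\omega t}\le\sup\|y^*(t)\|_{L^2(\Omega)}\le C\min\Big\{R,1+\frac1t\Big\}e^{-\omega t}.
\end{equation}
The supremum is over all optimal states with $\|y_0\|_{L^2(\Omega)}\le R$, and $c,C>0$ depend only on $\Omega,b,r$. The exponent $\omega$ is given by \eqref{omega}. It exceeds the first Dirichlet eigenvalue unless every $b_i$ is orthogonal to the first eigenfunction. The upper bound also holds for finite horizons. The largest error in the optimal value caused by truncating the horizon at $T$, over all $y_0\in L^2(\Omega)$, is of exact order $(1+1/T)e^{-2\omega T}$.

The exponent $\omega$ is the linearized rate that appears in the local theory \cite{KP}. The new point is the behaviour for large data: all optimal states enter a given ball around the origin within a time independent of $y_0$. This fails for the free equation and for the linearized problem, whose states are linear in $y_0$. It holds for \eqref{sys} because the value function grows only linearly, although the cost is quadratic. When $\Omega$ is Lipschitz, we compute the slope of this growth in every direction (Theorem \ref{large}), and we deduce that the uniqueness known for small data fails on every large sphere (Theorem \ref{nonuniq}).

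\medskip
Section \ref{sec2} fixes the notation and recalls the energy estimates. Section \ref{sec3} deals in turn with existence, the bound independent of $y_0$, the sharp decay, and large initial states. Section \ref{sec4} treats a one-dimensional example.

\section{Setting of the problem and energy estimates}\label{sec2}
Let $H=L^2(\Omega)$, with norm $\|\cdot\|$, let $V=H_0^1(\Omega)$, with norm $\|\nabla\cdot\|$, and let $V^*$ be its dual. Brackets denote the inner product of $H$ or the duality pairing. We set
\[
U_T=L^2(0,T;\R^N),\qquad U=U_\infty,\qquad W(0,T)=\{y\in L^2(0,T;V):\dot y\in L^2(0,T;V^*)\}.
\]
Elements of $W(0,T)$ are continuous and bounded with values in $H$, and those of $W(0,\infty)$ tend to $0$ in $H$ at infinity.

We write $L=-\Delta$ for the self-adjoint Dirichlet Laplacian in $H$, $\lambda_1$ for its first eigenvalue, which is simple, and $\varphi_1$ for a corresponding unit eigenfunction. We put $\|b\|^2=\sum_i\|b_i\|^2$ and $\langle b,p\rangle=(\langle b_i,p\rangle)_i\in\R^N$. The letters $c,C$ denote positive constants that depend only on $\Omega,b,r$, and never on $T$ or $y_0$.

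The cost and the value function are
\[
J_T(u;y_0)=\int_0^T\Big(\|y(t)\|^2+\frac r2|u(t)|^2\Big)dt,\qquad \cV_T(y_0)=\inf_{u\in U_T}J_T(u;y_0),
\]
where $y$ solves \eqref{sys}. The index is omitted when $T=\infty$. A minimizer together with its state is called an optimal pair.

For $\xi\in\R^N$ and $y,z\in V$, integration by parts gives
\begin{equation}\label{skew}
\langle\xi\cdot\nabla y,z\rangle=-\langle y,\xi\cdot\nabla z\rangle,\qquad \|\xi\cdot\nabla y\|_{V^*}\le|\xi|\,\|y\|.
\end{equation}
The following standard lemma results from \eqref{skew} by the Galerkin method, in any dimension (compare \cite{AB} and \cite[Lemma 1]{AOY}).

\begin{lem}\label{wp}
Let $0<T\le\infty$, $u\in U_T$, $y_0\in H$ and $f\in L^2(0,T;V^*)$. The problem $\dot y=\Delta y+u\cdot\nabla y+f$, $y(0)=y_0$, has a unique solution in $W(0,T)$. It satisfies $\frac12\frac d{dt}\|y\|^2+\|\nabla y\|^2=\langle f,y\rangle$, and hence
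\begin{align}
\|y(t)\|^2+\int_0^t\|\nabla y\|^2ds&\le\|y_0\|^2+\int_0^t\|f\|_{V^*}^2ds,\label{en2}\\
\|y(t)\|&\le\|y_0\|+\int_0^t\|f\|\,ds\qquad\text{if }f\in L^1(0,t;H).\label{en1}
\end{align}
\end{lem}

In particular, the solution of \eqref{sys} satisfies
\begin{equation}\label{apriori}
\|y\|_{L^\infty(0,T;H)}+\|y\|_{L^2(0,T;V)}\le C(\|y_0\|+\|u\|_{U_T}).
\end{equation}
The zero control gives
\begin{equation}\label{quad}
\cV_T(y_0)\le\cV(y_0)\le\frac{\|y_0\|^2}{2\lambda_1}.
\end{equation}
Concatenation of controls gives, for every control $u$ with state $y$ and every $\tau>0$,
\begin{equation}\label{dp}
\cV(y_0)\le J_\tau(u;y_0)+\cV(y(\tau)).
\end{equation}
It also shows that the restriction to $(s,T)$ of an optimal pair $(y^*,u^*)$ is, after a time shift, optimal for the initial state $y^*(s)$ and the horizon $T-s$.

\section{Optimal controls and their stabilizing effect}\label{sec3}

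\subsection{Existence and expression of optimal controls}
The arguments of this subsection are classical (compare \cite{AOY,BKP}). We include them because we need strong compactness, and because they apply to every optimal control.

\begin{thm}\label{exist}
Let $0<T\le\infty$.
\begin{itemize}
\item[(i)] Suppose that $y_0^n\to y_0$ in $H$ and $J_T(u_n;y_0^n)-\cV_T(y_0^n)\to0$, and let $y_n$ be the corresponding states. Then a subsequence of $(y_n,u_n)$ converges strongly in $L^2(0,T;H)\times U_T$ to an optimal pair for $y_0$. In particular, optimal pairs exist.
\item[(ii)] If $T=\infty$ and $(y^*,u^*)$ is optimal, then the equation
\begin{equation}\label{adj}
-\dot\phi=\Delta\phi-u^*\cdot\nabla\phi+2y^*
\end{equation}
has a unique solution in $W(0,\infty)$, and $u_i^*=-\frac1r\langle\phi,\partial_{x_i}y^*+b_i\rangle$ almost everywhere.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) By \eqref{quad}, \eqref{apriori} and \eqref{skew}, the sequence $(y_n,u_n)$ is bounded in $W(0,T)\times U_T$. Pass to a subsequence with weak limit $(y,u)$. By the Aubin-Lions lemma, $y_n\to y$ in $L^2(0,t;H)$ for finite $t\le T$. We can thus pass to the limit in the term $\langle y_n,u_n\cdot\nabla\psi\rangle$, $\psi\in V$, of the weak formulation. So $y$ is the state associated with $u$ and $y_0$. For every $v\in U_T$,
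\[
J_T(u;y_0)\le\liminf J_T(u_n;y_0^n)\le\limsup J_T(u_n;y_0^n)\le\lim J_T(v;y_0^n)=J_T(v;y_0).
\]
Hence $u$ is optimal, and the choice $v=u$ shows that the costs converge. The cost is the square of a Hilbert norm of $(y,u)$, so the convergence is strong.

(ii) Solve \eqref{adj} backward from $\phi_n(n)=0$, and set $\phi_n=0$ for $t>n$. By \eqref{en2} in reversed time and \eqref{skew}, $(\phi_n)$ is a Cauchy sequence in $W(0,\infty)$. Its limit solves \eqref{adj}. The difference of two solutions has a nondecreasing norm that tends to $0$, so it vanishes.

Let $h\in U$. By \eqref{en2} and \eqref{skew}, the difference quotients of the state in the direction $h$ converge in $L^2(0,\infty;H)$ to the solution $z\in W(0,\infty)$ of
\[
\dot z=\Delta z+u^*\cdot\nabla z+h\cdot(\nabla y^*+b),\qquad z(0)=0.
\]
Using optimality and integrating $\frac d{dt}\langle\phi,z\rangle$ over $(0,\infty)$, we find
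\[
0=\int_0^\infty\big(2\langle y^*,z\rangle+ru^*\cdot h\big)dt=\int_0^\infty h\cdot\big(\langle\phi,\nabla y^*+b\rangle+ru^*\big)dt .
\]
Since $h$ is arbitrary, the formula follows.
\end{IEEEproof}

\subsection{A bound independent of the initial state and of the horizon}
Choose a unit vector $\nu$, an affine function $\theta$ with $\nabla\theta=\nu$, and $w>0$ such that $0<\theta<w$ in $\Omega$. One can take for $w$ the minimal width of $\Omega$. Set
\[
K=\max\Big\{8\sqrt{2r}\,w,\ \frac{4w\|b\|}{\lambda_1}\Big\},\qquad M=\Big(1+\frac{\|b\|^2}{2r\lambda_1^2}\Big)^{1/2}.
\]
The next lemma is the key step. A state of size $R$ can be halved by a drift of order $R$ acting for a time of order $1/R$, and this costs only a multiple of $R$.

\begin{lem}\label{lin}
For every $y_0\in H$, we have $\cV(y_0)\le K\|y_0\|$.
\end{lem}

\begin{IEEEproof}
Let $R=\|y_0\|$. If $R\le2\lambda_1K$, the claim follows from \eqref{quad}. Otherwise apply the constant control $u=a\nu$ with $a=R/\sqrt{2r}$, and let $\tau\in(0,\infty]$ be the first time at which $\|y\|=R/2$. Put $Q(t)=\int_\Omega\theta\,y(t)^2dx$. For $y\in V$,
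\[
\int_\Omega y\,\nu\cdot\nabla y\,dx=0,\qquad 2\int_\Omega\theta y\,\nu\cdot\nabla y\,dx=-\|y\|^2 .
\]
Testing \eqref{sys} with $2\theta y$ therefore gives
\begin{equation}\label{Q}
\dot Q=-2\int_\Omega\theta|\nabla y|^2dx-a\|y\|^2+2a\langle\nu\cdot b,\theta y\rangle\le-a\|y\|^2+2aw\|b\|\,\|y\|.
\end{equation}
On $(0,\tau)$ we have $\|y\|\ge R/2>\lambda_1K\ge4w\|b\|$, so $\dot Q\le-\frac a2\|y\|^2$. Since $Q\ge0$ and $Q(0)\le wR^2$, it follows that
\[
\frac{\tau R^2}4\le\int_0^\tau\|y\|^2dt\le\frac{2wR^2}a .
\]
Thus $\tau\le8w/a$, and
\[
J_\tau(u;y_0)\le\frac{2wR^2}a+4rwa=4\sqrt{2r}\,wR\le\frac{KR}2 .
\]
By \eqref{dp}, $\cV(y_0)\le KR/2+\cV(y(\tau))$, where $\|y(\tau)\|=R/2$. Induction on $k\ge1$ now proves the claim for $R\le2^k\lambda_1K$.
\end{IEEEproof}

\begin{thm}\label{univ}
Let $0<T\le\infty$, $y_0\in H$, and let $(y^*,u^*)$ be an optimal pair on $(0,T)$. For finite times $0\le s<t\le T$,
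\begin{align}
\|y^*(t)\|&\le M\|y^*(s)\|,\label{stab}\\
\|y^*(t)\|&\le\frac{2MK}t,\label{1t}\\
\|y^*(t)\|&\le Ce^{-\lambda_1(t-s)}\|y^*(s)\|.\label{rough}
\end{align}
\end{thm}

\begin{IEEEproof}
Let $E(t)=\int_t^T(\|y^*\|^2+\frac r2|u^*|^2)$. Since the restriction of the pair to $(t,T)$ is optimal, $E(t)\le\cV(y^*(t))$. In particular, $\int_s^T|u^*|^2\le\|y^*(s)\|^2/(r\lambda_1)$ by \eqref{quad}. The energy identity gives
\[
\frac d{dt}\|y^*\|^2\le-2\lambda_1\|y^*\|^2+2|u^*|\,\|b\|\,\|y^*\|\le\frac{\|b\|^2}{2\lambda_1}|u^*|^2,
\]
and \eqref{stab} follows by integration.

By Lemma \ref{lin}, $\dot E\le-\|y^*\|^2\le-E^2/K^2$. Hence $E(t)\le K^2/t$, whatever the value of $E(0)$. By \eqref{stab},
\[
\frac t2\|y^*(t)\|^2\le M^2\int_{t/2}^t\|y^*\|^2\le M^2E(t/2)\le\frac{2M^2K^2}t,
\]
which is \eqref{1t}.

By \eqref{quad} we also have $\dot E\le-2\lambda_1E$. If $t\ge s+1$, then
\[
\|y^*(t)\|^2\le M^2E(t-1)\le\frac{M^2}{2\lambda_1}e^{-2\lambda_1(t-1-s)}\|y^*(s)\|^2 .
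\]
If $t<s+1$, then \eqref{rough} follows from \eqref{stab}.
\end{IEEEproof}

\subsection{Optimal control and sharp stabilization}\label{subsharp}
Define $\omega>0$ by
\begin{equation}\label{omega}
\omega^2=\min\Big\{\|\Delta p\|^2+\frac2r\sum_{i=1}^N\langle b_i,p\rangle^2:\ p\in D(L),\ \|p\|=1\Big\}.
\end{equation}
This is the first eigenvalue of $L^2+\frac2r\sum_i\langle b_i,\cdot\rangle b_i$, a positive self-adjoint operator with compact resolvent. We have $\omega\ge\lambda_1$, with equality if and only if $\langle b,\varphi_1\rangle=0$. Let $\Lambda$ be the positive square root of this operator. Then $D(\Lambda)=D(L)$ and
\begin{equation}\label{form}
\langle\Lambda p,\Lambda q\rangle=\langle Lp,Lq\rangle+\frac2r\langle b,p\rangle\cdot\langle b,q\rangle,\qquad p,q\in D(L).
\end{equation}
Let $J^0(u;y_0)$ denote the infinite-horizon cost for the linearized system
\begin{equation}\label{linsys}
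\dot y=\Delta y+u\cdot b,\qquad y(0)=y_0.
\end{equation}
We first solve this linear-quadratic problem. Square-root formulas for Riccati equations are well known for matrices (see e.g. \cite{LP}), and we claim no novelty for the next lemma. Its proof uses the Heinz inequality \cite{Heinz}: if two nonnegative self-adjoint operators $A_1,A_2$ have the same domain and $\|A_1p\|\le\|A_2p\|$ on it, then $\langle A_1p,p\rangle\le\langle A_2p,p\rangle$ on it.

\begin{lem}\label{lq}
The operator $L+\Lambda$ is an isomorphism from $D(L)$ onto $H$. The semigroup
\[
S(t)=(L+\Lambda)e^{-t\Lambda}(L+\Lambda)^{-1}
\]
satisfies $\|S(t)\|\le Ce^{-\omega t}$, and $S(t)\psi_*=e^{-\omega t}\psi_*$ for some unit vector $\psi_*$. For every $y_0\in H$, there is a control $\bar u$ with $\|\bar u\|_U\le C\|y_0\|$ for which the solution of \eqref{linsys} is $S(t)y_0$, and
\begin{equation}\label{convex}
J^0(u;y_0)\ge J^0(\bar u;y_0)+\frac r2\|u-\bar u\|_U^2\qquad\text{for all }u\in U.
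\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\beta=\sqrt{2/r}\,\|b\|$. By \eqref{form}, $\|Lp\|\le\|\Lambda p\|\le\|(L+\beta)p\|$. The Heinz inequality gives $0\le\langle(\Lambda-L)p,p\rangle\le\beta\|p\|^2$, so the symmetric operator $\Lambda-L$ extends to a bounded nonnegative operator. Thus $L+\Lambda=2L+(\Lambda-L)$ is self-adjoint on $D(L)$ and bounded below by $2\lambda_1$. This proves the first assertion. Moreover,
\[
\|S(t)y_0\|\le2\|e^{-t\Lambda}\Lambda(L+\Lambda)^{-1}y_0\|\le Ce^{-\omega t}\|y_0\|.
\]
We obtain $\psi_*$ by normalizing $(L+\Lambda)p_*$, where $p_*\neq0$ and $\Lambda p_*=\omega p_*$.

Put $p(t)=e^{-t\Lambda}(L+\Lambda)^{-1}y_0$, $\bar u=-\frac2r\langle b,p\rangle$ and $\bar y=S(\cdot)y_0=Lp-\dot p$. The bound on $\bar u$ is immediate. For $q\in D(L)$, \eqref{form} gives
\[
\frac d{dt}\langle\bar y,q\rangle=-\langle\Lambda p,(L+\Lambda)q\rangle=-\langle\bar y,Lq\rangle+\bar u\cdot\langle b,q\rangle .
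\]
Taking for $q$ the eigenfunctions of $L$, we see that $\bar y$ is the solution of \eqref{linsys} with control $\bar u$.

Finally, let $h=u-\bar u$, and let $z$ solve $\dot z+Lz=h\cdot b$ with $z(0)=0$. Since $p,z\in W(0,\infty)$,
\[
2\int_0^\infty\langle\bar y,z\rangle dt=2\int_0^\infty\langle\dot z+Lz,p\rangle dt=-r\int_0^\infty\bar u\cdot h\,dt .
\]
The cross terms in $J^0(\bar u+h;y_0)$ therefore cancel, which proves \eqref{convex}.
\end{IEEEproof}

\begin{lem}\label{comp}
Let $0<T\le\infty$, let $(y^*,u^*)$ be an optimal pair on $(0,T)$, and put $R=\|y_0\|$. With the convention $e^{-\infty}=0$, for finite $t\in[0,T]$,
\[
\|y^*(t)-S(t)y_0\|\le C\big(R^{1/2}+e^{-\lambda_1T}\big)R .
\]
\end{lem}

\begin{IEEEproof}
For $R\ge1$ this follows from \eqref{stab} and the boundedness of $S$. Assume $R\le1$. If $T<\infty$, extend $u^*$ by zero. Then \eqref{rough} gives
\[
J(u^*;y_0)\le\cV_T(y_0)+\frac{\|y^*(T)\|^2}{2\lambda_1}\le J(\bar u;y_0)+Ce^{-2\lambda_1T}R^2 .
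\]
The inequality between the outer terms also holds for $T=\infty$, by optimality.

Let $v$ be either $u^*$ or $\bar u$, so that $\|v\|_U\le CR$. Let $y_v$ and $y_v^0$ be the corresponding solutions of \eqref{sys} and \eqref{linsys} on $(0,\infty)$. Both have norm at most $CR$ in $L^\infty(0,\infty;H)\cap L^2(0,\infty;H)$. Their difference solves the heat equation with zero initial state and source $v\cdot\nabla y_v$. By \eqref{skew}, this source has norm at most $CR^2$ in $L^2(0,\infty;V^*)$. Hence \eqref{en2} gives
\[
\|y_v-y_v^0\|_{L^\infty(0,\infty;H)\cap L^2(0,\infty;H)}\le CR^2,\qquad|J(v;y_0)-J^0(v;y_0)|\le CR^3 .
\]
Together with \eqref{convex}, these estimates yield $\|u^*-\bar u\|_U^2\le C(R^3+e^{-2\lambda_1T}R^2)$. To conclude, we write
\[
\|y^*(t)-S(t)y_0\|\le\|y_{u^*}(t)-y_{u^*}^0(t)\|+\|y^0_{u^*}(t)-y^0_{\bar u}(t)\|\le CR^2+C\|u^*-\bar u\|_U .
\]
\end{IEEEproof}

We can now state the main result. For $R\ge0$ and $t>0$, put
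\[
m(R,t)=\min\{R,\,1+1/t\}.
\]

\begin{thm}\label{main}
Let $\Omega\subset\R^N$ be a bounded domain, $b\in H^N$ and $r>0$. There are constants $c,C>0$, depending only on $\Omega,b,r$, with the following properties.
\begin{itemize}
\item[(i)] For every $0<T\le\infty$ and $y_0\in H$, every optimal pair on $(0,T)$ satisfies, for finite $t\in(0,T]$ and with $m=m(\|y_0\|,t)$,
\[
\|y^*(t)\|\le C\,m\,e^{-\omega t},\qquad\int_t^T|u^*|^2ds\le C\min\{m,m^2\}\,e^{-2\omega t}.
\]
\item[(ii)] For all $R,t>0$, there is $y_0$ with $\|y_0\|\le R$ such that every infinite-horizon optimal state starting from $y_0$ satisfies
\[
\|y^*(t)\|\ge c\,m(R,t)\,e^{-\omega t}.
\]
\item[(iii)] For every finite $T>0$,
\[
c\Big(1+\frac1T\Big)e^{-2\omega T}\le\sup_{y_0\in H}\big(\cV(y_0)-\cV_T(y_0)\big)\le C\Big(1+\frac1T\Big)e^{-2\omega T}.
\]
If $T\ge1$ and $u_T$ is an optimal control on $(0,T)$, extended by zero, then $J(u_T;y_0)\le\cV(y_0)+Ce^{-2\omega T}$.
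\end{itemize}
\end{thm}

\begin{IEEEproof}
\emph{Step 1: the upper bound on a fixed ball.} Let $\rho=\max\{1,2MK\}$ and suppose that $R=\|y_0\|\le\rho$. For integers $j\ge0$ with $j+1\le T$, put $g_j=y^*(j+1)-S(1)y^*(j)$. Apply Lemma \ref{comp} on $(j,T)$ and use \eqref{rough}. This gives
\[
\|g_j\|\le\epsilon_j\|y^*(j)\|,\qquad\epsilon_j=C\big(R^{1/2}e^{-\lambda_1j/2}+e^{-\lambda_1(T-j)}\big).
\]
The sum of the $\epsilon_j$ is at most $C$, and it is at most $CR^{1/2}$ when $T=\infty$. For integers $n\le T$,
\[
y^*(n)=S(n)y_0+\sum_{j<n}S(n-1-j)g_j .
\]
With $\alpha_n=e^{\omega n}\|y^*(n)\|$, Lemma \ref{lq} therefore gives
\begin{equation}\label{duh}
e^{\omega n}\|y^*(n)-S(n)y_0\|\le C\sum_{j<n}\epsilon_j\alpha_j .
\end{equation}
Thus $\alpha_n\le CR+C\sum_{j<n}\epsilon_j\alpha_j$, and the discrete Gronwall lemma yields $\alpha_n\le CR$. By \eqref{stab}, $\|y^*(t)\|\le CRe^{-\omega t}$ for all $t\le T$. Since $R\le\rho\,m(R,t)$, this is the first bound of (i).

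\emph{Step 2: arbitrary initial states.} Let $R>\rho$. For $t\le1$, the first bound of (i) follows from $\|y^*(t)\|\le\min\{MR,2MK/t\}$. For $t>1$, we have $\|y^*(1)\|\le\rho$ by \eqref{1t}. Step 1, applied on $(1,T)$, gives $\|y^*(t)\|\le Ce^{-\omega t}$. This suffices because $m(R,t)\ge1$.

For any $y_0$, Lemma \ref{lin} and \eqref{quad} now give
\begin{equation}\label{tail}
\cV(y^*(t))\le C\min\{\|y^*(t)\|,\|y^*(t)\|^2\}\le C\min\{m,m^2\}e^{-2\omega t}.
\end{equation}
In the last step we used that $e^{-\omega t}$ is bounded below for $t\le1$, and that $m\le2$ for $t\ge1$. Since $\frac r2\int_t^T|u^*|^2\le\cV(y^*(t))$, assertion (i) is proved.

\emph{Step 3: the lower bound for long times.} Let $T=\infty$ and $y_0=\delta\psi_*$ with $0<\delta\le1$. The right-hand side of \eqref{duh} is then at most $C\delta^{3/2}$. So there is $\delta_0\in(0,1]$ such that $\|y^*(n)\|\ge\frac\delta2e^{-\omega n}$ for all $n$, provided $\delta\le\delta_0$. Applying \eqref{stab} between $t$ and the next integer, we obtain
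\begin{equation}\label{low1}
\|y^*(t)\|\ge c\,\delta e^{-\omega t}\qquad(t\ge0,\ \delta\le\delta_0).
\end{equation}

\emph{Step 4: the lower bound for short times.} Let $T=\infty$ and $y_0=\sigma\varphi_1$ with $\sigma>0$. By Lemma \ref{lin} and \eqref{quad}, $\|u^*\|_U^2\le C\sigma^2/(1+\sigma)$. We also have $\|y^*\|\le M\sigma$ and
\[
\frac d{dt}\langle y^*,\varphi_1\rangle=-\lambda_1\langle y^*,\varphi_1\rangle-\langle y^*,u^*\cdot\nabla\varphi_1\rangle+u^*\cdot\langle b,\varphi_1\rangle .
\]
Consequently,
\[
|\langle y^*(s),\varphi_1\rangle-\sigma|\le C\sigma s+C(1+\sigma)\sqrt s\,\|u^*\|_U\le C\sigma\big(s+\sqrt{s(1+\sigma)}\big).
\]
Hence there is $t_0\in(0,1)$, independent of $\sigma$, such that
\begin{equation}\label{low2}
\|y^*(s)\|\ge\sigma/2\qquad\text{whenever }s(1+\sigma)\le4t_0 .
\end{equation}
For $t\le t_0$, assertion (ii) follows from \eqref{low2} with $\sigma=\min\{R,t_0/t\}\ge\frac{t_0}2m(R,t)$. For $t>t_0$, it follows from \eqref{low1} with $\delta=\min\{R,\delta_0\}\ge c\,m(R,t)$.

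\emph{Step 5: truncation of the horizon.} Let $(y_T,u_T)$ be optimal on $(0,T)$. By \eqref{dp}, $\cV(y_0)-\cV_T(y_0)\le\cV(y_T(T))$, so \eqref{tail} gives the upper bound in (iii). The last assertion of (iii) follows from (i) and
\[
J(u_T;y_0)\le\cV_T(y_0)+\|y_T(T)\|^2/(2\lambda_1).
\]
For the lower bound, let $(y^*,u^*)$ be optimal on $(0,\infty)$. Since $\cV_T(y_0)\le J_T(u^*;y_0)$,
\[
\cV(y_0)-\cV_T(y_0)\ge\int_T^\infty\|y^*\|^2dt .
\]
If $T\le t_0$, take $y_0=(t_0/T)\varphi_1$. Then \eqref{low2} holds on $[T,2T]$, and the integral is at least $t_0^2/(4T)$. If $T>t_0$, take $y_0=\delta_0\psi_*$. By \eqref{low1}, the integral is at least $ce^{-2\omega T}$.
\end{IEEEproof}

\begin{rem}
The limits in the construction of \cite{AOY} are in fact strong. Let $T_n\to\infty$. By Theorem \ref{main}(iii) and Theorem \ref{exist}(i), the extended pairs $(y_{T_n},u_{T_n})$ converge strongly, along a subsequence, to an optimal pair $(y^*,u^*)$. Let $\phi_n$ be the finite-horizon adjoint states, extended by zero. Then $\phi_n-\phi$ solves the adjoint equation with control $u_{T_n}$ and source
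\[
2(y_{T_n}1_{(0,T_n)}-y^*)-(u_{T_n}-u^*)\cdot\nabla\phi .
\]
This source tends to $0$ in $L^2(0,\infty;V^*)$, so $\phi_n\to\phi$ in $L^2(0,\infty;V)$.
\end{rem}

\subsection{Optimal controls for large initial states}
In this subsection $T=\infty$ and $\Omega$ is a bounded Lipschitz domain. We use only the following consequence of this regularity. There are $\kappa,\eta_0>0$ such that, for all $x\in\partial\Omega$ and $0<\eta\le\eta_0$, some point $x'$ satisfies
\begin{equation}\label{cork}
|x'-x|\le\kappa\eta,\qquad B(x',\eta)\cap\overline\Omega=\emptyset .
\end{equation}
For $y_0=R\psi$, the change of variables $y(t)=Rz(Rt)$, $u(t)=Rv(Rt)$, $\varepsilon=1/R$ gives
\begin{equation}\label{resc}
\partial_sz=\varepsilon\Delta z+v\cdot\nabla z+\varepsilon\,v\cdot b,\qquad z(0)=\psi,\qquad J(u;R\psi)=R\int_0^\infty\Big(\|z\|^2+\frac r2|v|^2\Big)ds .
\end{equation}

The limit problem is geometric. For a continuous path $\gamma:[0,\infty)\to\R^N$ with $\gamma(0)=0$, set
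\[
G_\gamma(s)=\{x:\ x-\gamma(\sigma)\in\Omega\text{ for all }\sigma\in[0,s]\},\qquad\mu_\gamma(s)=\|\psi\|_{L^2(G_\gamma(s))}.
\]
Thus $\mu_\gamma(s)$ is the norm of the part of $\psi$ that has not yet met the wall when $\psi$ is translated along $-\gamma$. The sets $G_\gamma(s)$ are open, and $G_\gamma(s)=\bigcup_{s'>s}G_\gamma(s')$. So $\mu_\gamma$ is nonincreasing and right-continuous. For $v\in U$ we write $\gamma_v(s)=\int_0^sv$ and $\mu_v=\mu_{\gamma_v}$. Define
\[
\cD(\psi)=\inf\Big\{\int_0^\infty\mu_\Gamma(\ell)\,d\ell:\ \Gamma\text{ is $1$-Lipschitz},\ \Gamma(0)=0\Big\},\qquad I(v;\psi)=\int_0^\infty\Big(\mu_v^2+\frac r2|v|^2\Big)ds .
\]
The path $\Gamma(\ell)=\ell\nu$ shows that $\cD(\psi)\le w\|\psi\|$.

\begin{lem}\label{repar}
We have $\inf_{v\in U}I(v;\psi)=\sqrt{2r}\,\cD(\psi)$. Every minimizer $v$ satisfies $|v|=\sqrt{2/r}\,\mu_v$ almost everywhere, and $\int_0^\infty\mu_v|v|\,ds=\cD(\psi)$.
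\end{lem}

\begin{IEEEproof}
We may assume $\psi\ne0$. Suppose $I(v;\psi)<\infty$, so that $\mu_v(s)\to0$. Write $\gamma_v=\Gamma\circ\ell$, where $\ell(s)=\int_0^s|v|$ and $\Gamma$ is $1$-Lipschitz. If $\ell(\infty)<\infty$, continue $\Gamma$ as a constant. Then $\mu_\Gamma(\ell(s))=\mu_v(s)$, and $\mu_\Gamma=0$ beyond $\ell(\infty)$. Hence $\int\mu_v|v|\,ds=\int\mu_\Gamma\,d\ell\ge\cD(\psi)$, and
\begin{equation}\label{square}
I(v;\psi)=\sqrt{2r}\int_0^\infty\mu_v|v|\,ds+\int_0^\infty\big(\mu_v-\sqrt{r/2}\,|v|\big)^2ds\ge\sqrt{2r}\,\cD(\psi).
\end{equation}

Conversely, let $\Gamma$ be $1$-Lipschitz with $\mu_\Gamma$ integrable, and put $\ell_*=\sup\{\ell:\mu_\Gamma(\ell)>0\}$. The function $s(\ell)=\sqrt{r/2}\int_0^\ell\mu_\Gamma^{-1}$ maps $[0,\ell_*)$ onto an interval $[0,s_*)$ and is locally bi-Lipschitz. Let $\ell(s)$ be its inverse. If $s_*<\infty$, then $\ell_*<\infty$ and $\mu_\Gamma(\ell_*)=0$ by right continuity. In that case set $\ell(s)=\ell_*$ for $s\ge s_*$. The control $v=(\Gamma\circ\ell)'$ satisfies $|v|\le\ell'=\sqrt{2/r}\,\mu_v$ almost everywhere. Therefore
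\[
I(v;\psi)\le2\int_0^\infty\mu_v^2\,ds=\sqrt{2r}\int_0^\infty\mu_\Gamma\,d\ell .
\]
This identifies the infimum. For a minimizer, equality holds in \eqref{square}, which gives the other two assertions.
\end{IEEEproof}

\begin{lem}\label{visc}
Let $\varepsilon_n\to0^+$, $\psi_n\to\psi$ in $H$, and $v_n\rightharpoonup v$ in $U$. Let $z_n$ be the corresponding solutions of \eqref{resc}. Then $\|z_n(s)\|\to\mu_v(s)$ for every $s\ge0$, and the functions $\|z_n(\cdot)\|$ are uniformly bounded on bounded intervals.
\end{lem}

\begin{IEEEproof}
Estimate \eqref{en1} is invariant under the rescaling, and it gives the uniform bound. It also shows that the source contributes at most $\varepsilon_n\|b\|\int_0^s|v_n|\to0$, and that the homogeneous evolution is a contraction. Fix $s$. We may therefore assume that $b=0$, that $\psi_n=\psi$, and that $\psi$ lies in a dense subset of $H$ of our choice. Note that $\gamma_n:=\gamma_{v_n}$ converges to $\gamma:=\gamma_v$ uniformly on $[0,s]$.

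Let $G=G_\gamma(s)$ and $F=\bigcap_{\sigma\le s}(\overline\Omega+\gamma(\sigma))$. If $x\in F\setminus G$, then $x-\gamma(\sigma)\in\partial\Omega$ for some $\sigma\le s$. The balls given by \eqref{cork} at this point, translated by $\gamma(\sigma)$, do not meet $F$. So $x$ is not a density point of $F$. By the Lebesgue density theorem, $F\setminus G$ has measure zero. Using a partition of unity on $\Omega\setminus F$, we may thus take $\psi$ to be a finite sum
\[
\psi=g+\sum_kh_k .
\]
Here $g\in C_c^\infty(G)$, and each $h_k\in C_c^\infty(\Omega)$ has support disjoint from $\overline\Omega+\gamma(\sigma_k)$ for some $\sigma_k\le s$. Then $\mu_v(s)=\|g\|$. By linearity we can treat the terms separately.

For large $n$, the function $\zeta_n(\sigma,x)=g(x+\gamma_n(\sigma))$ has compact support in $\Omega$ for all $\sigma\le s$. It solves $\partial_\sigma\zeta_n=v_n\cdot\nabla\zeta_n$. By \eqref{en1}, the solution starting from $g$ differs from $\zeta_n$ at time $s$ by at most $\varepsilon_ns\|\Delta g\|$. Its norm therefore tends to $\|g\|$.

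Now let $z$ be the solution starting from $h_k$. Choose $\chi\in C_c^\infty(\R^N)$ equal to $0$ on the support of $h_k$ and to $1$ near $\overline\Omega+\gamma(\sigma_k)$. Put $\chi_n(\sigma,x)=\chi(x+\gamma_n(\sigma))$. The transport terms cancel, and we obtain
\[
\frac12\frac d{d\sigma}\|\chi_nz\|^2=-\varepsilon_n\|\nabla(\chi_nz)\|^2+\varepsilon_n\|z\nabla\chi_n\|^2\le\varepsilon_n\|\nabla\chi\|_\infty^2\|h_k\|^2 .
\]
We have $\chi_nz=0$ at time $0$. For large $n$, we also have $\chi_n(\sigma_k,\cdot)=1$ on $\Omega$. Hence $\|z(s)\|\le\|z(\sigma_k)\|\to0$.
\end{IEEEproof}

\begin{thm}\label{large}
Let $\Omega$ be a bounded Lipschitz domain, $R_n\to\infty$, and $\psi_n\to\psi$ in $H$. Let $(y_n,u_n)$ be infinite-horizon optimal pairs for the initial states $R_n\psi_n$. Then
\[
\frac{\cV(R_n\psi_n)}{R_n}\to\sqrt{2r}\,\cD(\psi),\qquad\frac1{R_n}\int_0^\infty\Big(|u_n(t)|-\sqrt{2/r}\,\|y_n(t)\|\Big)^2dt\to0 .
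\]
Moreover, let $(z_n,v_n)$ be the rescaled pairs. Along a subsequence, $(\|z_n(\cdot)\|,v_n)$ converges strongly in $L^2(0,\infty)\times U$ to $(\mu_v,v)$, where $v$ minimizes $I(\cdot\,;\psi)$.
\end{thm}

\begin{IEEEproof}
Put $I_n=\cV(R_n\psi_n)/R_n$. By Lemma \ref{lin}, $I_n\le K\|\psi_n\|$. So $v_n\rightharpoonup v$ along a subsequence. Lemma \ref{visc}, Fatou's lemma and weak lower semicontinuity give $I(v;\psi)\le\liminf I_n<\infty$.

Let $\tilde v\in U$ satisfy $I(\tilde v;\psi)<\infty$, and let $\tilde z_n$ solve \eqref{resc} with $\varepsilon=1/R_n$, control $\tilde v$ and initial state $\psi_n$. For every $s>0$, \eqref{dp} and Lemma \ref{lin} give
\[
I_n\le\int_0^s\Big(\|\tilde z_n\|^2+\frac r2|\tilde v|^2\Big)d\sigma+K\|\tilde z_n(s)\| .
\]
By Lemma \ref{visc}, $\limsup I_n\le I(\tilde v;\psi)+K\mu_{\tilde v}(s)$. The last term tends to $0$ as $s\to\infty$. Hence $v$ is a minimizer, and $I_n\to I(v;\psi)=\sqrt{2r}\,\cD(\psi)$.

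The pairs $(\|z_n(\cdot)\|,v_n)$ converge weakly to $(\mu_v,v)$, and the convergence of the costs makes this convergence strong. The second limit then follows from Lemma \ref{repar}. Since the argument applies to every subsequence, both limits hold for the whole sequence.
\end{IEEEproof}

To leading order, the optimal cost for large data thus depends neither on the diffusion nor on $b$. A concentrated initial state is pushed towards an almost nearest part of the wall. Such a choice cannot be made continuously, and this leads to our last result.

\begin{thm}\label{nonuniq}
Let $\Omega$ be a bounded Lipschitz domain, $b\in H^N$ and $r>0$. There is $R_0$ such that, for every $R\ge R_0$, some $y_0\ge0$ with $\|y_0\|=R$ has at least two infinite-horizon optimal controls.
\end{thm}

\begin{IEEEproof}
Let $d(\xi)=\operatorname{dist}(\xi,\R^N\setminus\Omega)$. Fix $x_0\in\Omega$ and $\eta\in(0,\eta_0]$ with $(\kappa+3)\eta<d(x_0)$. For $\xi\in\overline\Omega$, let $\psi_\xi$ be the indicator function of $\Omega\cap B(\xi,\eta)$, normalized in $H$. The map $\xi\mapsto\psi_\xi$ is continuous. By \eqref{cork}, a translation of length at most $d(\xi)+\kappa\eta$ takes $B(\xi,\eta)$ out of $\Omega$. Hence $\cD(\psi_\xi)\le d(\xi)+\kappa\eta$.

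Let $v$ minimize $I(\cdot\,;\psi_\xi)$, and put $P=\xi-\int_0^\infty\mu_vv\,ds$. By Lemma \ref{repar},
\begin{equation}\label{P1}
|P-\xi|\le\int_0^\infty\mu_v|v|\,ds\le d(\xi)+\kappa\eta .
\end{equation}
Let $s_0\ge0$ be the first time at which $d(\xi-\gamma_v(s))\le\eta$. We have $\mu_v=1$ on $[0,s_0)$. So $s_0$ is finite, and $\int_0^{s_0}\mu_v|v|\ge|\gamma_v(s_0)|\ge d(\xi)-\eta$. By \eqref{P1}, $\int_{s_0}^\infty\mu_v|v|\le(\kappa+1)\eta$. Since $P=\xi-\gamma_v(s_0)-\int_{s_0}^\infty\mu_vv$, we obtain
\begin{equation}\label{P2}
d(P)\le(\kappa+2)\eta .
\end{equation}

To an optimal pair $(y^*,u^*)$ starting from $R\psi_\xi$, associate the point
\[
P_R=\xi-\frac1R\int_0^\infty\|y^*(t)\|\,u^*(t)\,dt .
\]
There is $R_0$ such that, for all $R\ge R_0$, all $\xi\in\overline\Omega$ and all such pairs,
\begin{equation}\label{P3}
|P_R-\xi|\le d(\xi)+(\kappa+1)\eta,\qquad d(P_R)\le(\kappa+3)\eta .
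\end{equation}
Indeed, otherwise \eqref{P3} would fail along sequences $R_n\to\infty$ and $\xi_n\to\xi$. In rescaled variables $P_{R_n}=\xi_n-\int\|z_n\|v_n\,ds$. By Theorem \ref{large}, a subsequence converges to a point satisfying \eqref{P1} and \eqref{P2}, which is a contradiction.

Fix $R\ge R_0$, and suppose that every $R\psi_\xi$ has a unique optimal control. By Theorem \ref{exist}(i), $\xi\mapsto P_R(\xi)$ is then continuous on $\overline\Omega$. For $\xi\in\partial\Omega$, \eqref{P3} gives $|P_R(\xi)-\xi|<d(x_0)\le|\xi-x_0|$. The linear homotopy from the identity to $P_R$ therefore avoids $x_0$ on $\partial\Omega$, and the Brouwer degree $\deg(P_R,\Omega,x_0)$ equals $1$. So $P_R(\xi)=x_0$ for some $\xi$. This contradicts the second inequality in \eqref{P3}.
\end{IEEEproof}

\section{An example}\label{sec4}
Take $\Omega=(0,1)$, $b=5$ and $r=1$, as in the simulation of \cite{AOY}. With $\varphi_k=\sqrt2\sin(k\pi x)$, the quantity $\frac2r\langle b,\varphi_k\rangle^2$ equals $400/(k\pi)^2$ for odd $k$ and $0$ for even $k$. By \eqref{omega}, $\pi^4<\omega^2\le\pi^4+400/\pi^2$. Expanding the eigenvalue equation in the basis $(\varphi_k)$, we find that $\omega^2$ is the unique root in this interval of
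\[
\sum_{k\text{ odd}}\frac{400}{k^2\pi^2(\omega^2-k^4\pi^4)}=1 .
\]
This gives $\omega\approx11.74$, while the free rate is $\pi^2\approx9.87$. The norms reported in \cite{AOY} at $t=0.2$ and $t=0.3$ correspond to rates of about $11.9$ with the optimal control and $10.0$ without control.

The gain is much greater for large data. Suppose that $|\psi|$ is symmetric about $1/2$ and nondecreasing on $(0,1/2)$. For a $1$-Lipschitz path $\Gamma$ and $\ell<1$, the set $G_\Gamma(\ell)$ is a subinterval of $(0,1)$ of length at least $1-\ell$. Among such intervals, $(0,1-\ell)$ carries the least mass of $\psi^2$, and the path $\Gamma(\ell)=-\ell$ produces exactly this interval. Theorem \ref{large} therefore gives
\[
\lim_{R\to\infty}\frac{\cV(R\psi)}R=\sqrt2\int_0^1\|\psi\|_{L^2(0,a)}\,da .
\]
For the constant initial state $y_0=R$, the optimal cost is asymptotic to $2\sqrt2R/3$, whereas the zero control costs $R^2/24$.

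\begin{rem}
Several ingredients have counterparts elsewhere. A strong drift is known to speed up absorption at a Dirichlet boundary; see \cite{BHN} for principal eigenvalues and \cite{MDTY} for steady flows that minimize exit times. Superlinear Lyapunov inequalities, like the one in Theorem \ref{univ}, are the usual tool of fixed-time stabilization \cite{Pol}. There the feedback is designed to produce the inequality, while here it results from minimizing a quadratic cost. The functional $\cD$ is an averaged relative of Bellman's escape problem \cite{FW}. Nonuniqueness for nonlinear tracking problems with suitably chosen targets was proved in \cite{Pig,CH}, and \cite{CH} also rules out continuous selections of minimizers. In Theorem \ref{nonuniq} the target is zero and only the initial state varies. For bounded control operators, \cite{ED} gives uniqueness criteria with an additional $L^1$ cost, together with a scalar example of nonuniqueness.
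\end{rem}

\section{Conclusion}
We have determined, up to constant factors, the worst-case decay of the optimal states of \eqref{sys} at all times and for initial states of all sizes, as well as the worst-case error caused by truncating the horizon. Two mechanisms are involved. The drift first brings any initial state to size $O(1/t)$, and the inhomogeneous term then sets the exponential rate $\omega$. On Lipschitz domains, the first phase is asymptotically governed by an escape problem, whose geometry forces nonuniqueness. The proofs use the absorbing boundary, the stability of the free equation and the absence of control constraints. They do not cover reflecting boundaries or unstable dynamics.

\end{document}
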